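# Distributed Control with Delays and without Exchange of Control Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the game-theoretic design of Wang and Wang for networked control systems, the controllers exchange their control signals in every sampling period, although each could compute the signals of the others. We ask what happens when the exchange is deleted. The plant is stabilizable and has nondegenerate process noise, the controllers share a positive definite state weight, and their delays have a common integer part $d$.

Suppose that the spectral radii of the plant and of the centrally optimal closed loop have product less than one. Then for large $d$ the linear equilibrium is unique and exponentially close to the central optimum, uniformly in the horizon. If the product exceeds one, the gains fail to converge uniformly, provided that the plant has a simple dominant eigenvalue $\alpha>1$ and a nondegeneracy condition holds.

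For such an eigenvalue, identical single-input controllers and a long integer delay, we also count the stabilizing symmetric stationary predictor equilibria exactly, under controllability and two nondegeneracy conditions. Their number has order $d^{\lfloor n/2\rfloor}$, where $n$ is the state dimension. Their limiting poles inside the circle of radius $1/\alpha$ are poles of the central optimum. Those outside it are poles of the fully cooperative regulator.

## I. Introduction

A networked control system (NCS) often has several controllers that act on one plant through links with delay. Wang and Wang [1] design such controllers by replacing a central linear quadratic (LQ) problem with a non-cooperative game, in which each controller pays for the state and for its own input. Their on-line algorithm ends every period with an exchange of control signals. However, all controllers receive the same measurements, and the gains are computed off-line. Each controller therefore knows in advance what the messages will say.

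It is well known that the equilibria of a dynamic game depend on the information pattern [2]. Feedback can aggravate free riding [3], and the resulting loss is quantified for scalar LQ games in [4]. Open-loop and closed-loop equilibria of a game with delayed inputs are derived in [5], where the closed-loop state contains the past controls. In [6] the controls are adapted to delayed noise, so that no player reacts to a deviation.

Games with unobserved actions are less well understood. One-step delayed sharing of observations is solved in [7], and a one-step asymmetric pattern is treated in [8]. The method of [9] requires beliefs that do not depend on the strategies. The closest general work is [10], which describes linear equilibria with private signals as fixed points in impulse responses. It identifies the shadow price of moving an opponent's beliefs and shows that separation fails. In economics, equilibria are known to be affected by the length of commitment [11], and to benefit from delayed or infrequent monitoring [12], [13]. Exact counts of stationary LQ equilibria are available mainly for scalar plants without delay; see [14], [15]. To our knowledge, the long-delay behavior of the LQ game with unobserved controls has not been determined.

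This paper studies the game of [1] without the exchange, with process noise, a common state weight, and delays that may exceed one period. A deviation is now mistaken for noise, and the other controllers answer it $d+1$ periods later. In the meantime the deviation evolves in open loop, while the state that it was meant to correct decays in closed loop. The product of these two rates decides whether the equilibrium approaches the central optimum (Theorems 2 and 3, the latter under a dominance and a nondegeneracy condition).

For identical single-input controllers and a dominant unstable mode, Theorem 4 locates all stabilizing symmetric stationary predictor equilibria at long delays. On an open set of such plants, one of them converges to the law that minimizes the sum of the individual costs. That law is not a feedback equilibrium when signals are exchanged.

Section II sets up the model, and Section III derives the equilibrium. Long delays are treated in Section IV and the infinite horizon in Section V. Examples and conclusions follow in Sections VI and VII.

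## II. System Model and Problem Formulation

This section introduces the sampled plant, the game, and the central problem with which the game is compared.

### A. Distributed Control System

The plant $\dot x=A^cx+\sum_{i=1}^pB_i^cu_i(t-\tau_i)$ has state $x\in\mathbb R^n$ and $p\ge2$ controllers. It is sampled with period $h$. The delays are $\tau_i=dh+\theta_i$, where $d\ge0$ is an integer and $0\le\theta_i<h$. The delays in [1] have $d=0$.

We label each control signal by the period in which it reaches the actuator. With process noise added, the sampled plant is

$$x(k+1)=\Phi x(k)+\sum_{i=1}^p\big[\Gamma_{i,0}u_i(k)+\Gamma_{i,1}u_i(k-1)\big]+w(k),\tag{1}$$

where

$$\Phi=e^{A^ch},\qquad \Gamma_{i,0}=\int_0^{h-\theta_i}e^{A^cs}ds\,B_i^c,\qquad \Gamma_{i,1}=\int_{h-\theta_i}^{h}e^{A^cs}ds\,B_i^c.\tag{2}$$

Put $w(-1)=x(0)$, $w(k)=0$ for $k<-1$, and $u_i(k)=0$ for $k<d$. The vectors $w(k)$, $k\ge-1$, are independent, with mean zero and covariance $W\succ0$.

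Let $u$ stack the $u_i$, and let $\Gamma_m=[\Gamma_{1,m}\ \cdots\ \Gamma_{p,m}]$. Define $B=\Gamma_0+\Phi^{-1}\Gamma_1=[B_1\ \cdots\ B_p]$. We assume throughout that $(\Phi,B)$ is stabilizable. The spectral radius is denoted by $\rho$.

### B. Problem Formulation

A strategy of controller $i$ gives $u_i(k)$, $d\le k<N$, as a Borel function of $x(0),\dots,x(k-d)$. No control signals are observed. With $Q\succ0$, $R_i\succ0$ and $R=\operatorname{diag}(R_i)$, the individual and central costs are

$$J_i=\mathbb E\sum_{k=0}^{N-1}\big\{x^T(k+1)Qx(k+1)+u_i^T(k)R_iu_i(k)\big\},\tag{3}$$

$$J=\mathbb E\sum_{k=0}^{N-1}\big\{x^T(k+1)Qx(k+1)+u^T(k)Ru(k)\big\}.\tag{4}$$

A *linear equilibrium* is a profile of linear strategies in which no controller can lower its cost by any other strategy, linear or not.

Under every profile, the observations available for $u(k)$ generate $\mathcal F_k=\sigma\{w(j):j<k-d\}$. Following the usual reduction of input delays [16], define the $\mathcal F_k$-measurable predictor by $\xi(k)=0$ for $k<d$ and

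$$\xi(k+1)=\Phi\xi(k)+Bu(k)+\Phi^dw(k-d).\tag{5}$$

Solving (1) and (5) gives

$$x(k+1)=\Phi\xi(k)+\Gamma_0u(k)+\sum_{l=0}^d\Phi^lw(k-l).\tag{6}$$

The last sum is independent of $\mathcal F_k$. It contributes to (3) and (4) a constant $J^0$ that no strategy can change.

A *predictor law* is a profile $u(k)=-K(k)\xi(k)$, where $K$ has block rows $K_i$. To implement it, each controller recovers the noise from (1) on the assumption that everyone follows the law. We write

$$F(k)=\Phi-BK(k),\qquad C(k)=\Phi-\Gamma_0K(k),\qquad F(t,k)=F(t-1)\cdots F(k),\tag{7}$$

with $F(k,k)=I$.

By (5) and (6), minimizing $J$ is a standard LQ problem. Its minimum $J^*$ is attained by the predictor law given by $P^*(N)=0$ and

$$\begin{aligned}Z^*(k)&=R+\Gamma_0^TQ\Gamma_0+B^TP^*(k+1)B,\\ Z^*(k)K^*(k)&=[\Gamma_0^TQ+B^TP^*(k+1)]\Phi,\\ P^*(k)&=\Phi^T[QC^*(k)+P^*(k+1)F^*(k)].\end{aligned}\tag{8}$$

These matrices depend on $N-k$ but not on $d$. Since $\Phi$ is invertible, the stage cost is positive definite in $(\xi,u)$. Hence they converge as $N-k\to\infty$ to limits $P^*,K^*,C^*,F^*$ with $\rho(F^*)<1$ [17].

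## III. Equilibrium without Exchange

We first reduce the equilibrium conditions to a backward recursion. We then compare it with known recursions.

### A. Derivation of Equilibrium Controllers

Fix a linear profile. Under it, $x=\mathcal Xw$ and $u_i=\mathcal U_iw$ for causal linear maps $\mathcal X$ and $\mathcal U_i$.

Suppose that controller $i$ deviates. Let $e(k)$ be its actual signal minus the signal that its original strategy prescribes for the actual observations. The state then obeys the original closed-loop equations with the noise

$$\hat w(k)=w(k)+\Gamma_{i,0}e(k)+\Gamma_{i,1}e(k-1).$$

Thus $x=\mathcal X\hat w$ and $u_i=\mathcal U_i\hat w+e$. Treating a hidden action as noise is familiar from signal-jamming models [18].

The deviations of finite cost correspond to the square-integrable $\mathcal F_k$-adapted processes $e$. Expanding (3) gives

$$J_i(e)=J_i(0)+2\sum_{k=d}^{N-1}\mathbb E\,e^T(k)g_i(k)+\mathcal Q_i(e),\tag{9}$$

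where $g_i(k)$ is $\mathcal F_k$-measurable and $\mathcal Q_i$ is a nonnegative quadratic form. The profile is therefore an equilibrium if and only if every $g_i(k)$ vanishes.

To compute $g_i(k)$, suppose that $u(t)=-K(t)\xi(t)$ for all $t>k$. For these $t$ define

$$\begin{aligned}P_i(t)&=C^T(t)QC(t)+K_i^T(t)R_iK_i(t)+F^T(t)P_i(t+1)F(t),\\ S(t)&=\Phi^T[QC(t)+S(t+1)F(t)],\qquad \Delta_i(t)=P_i(t)-S(t),\end{aligned}\tag{10}$$

with $P_i(t)=S(t)=0$ for $t\ge N$. A bar will denote expectation given $\mathcal F_k$.

Add a vector $\omega$ to $w(j)$, where $j\ge k$. For $j\le t\le j+d$, this leaves $u(t)$ unchanged and adds $\Phi^{t-j}\omega$ to $x(t+1)$. It then adds $\Phi^d\omega$ to $\xi(j+d+1)$. The first-order change in the conditional cost of controller $i$ is thus $2\omega^T\pi_i(j)$, where

$$\pi_i(j)=\sum_{l=0}^d(\Phi^T)^lQ\bar x(j+l+1)+(\Phi^T)^dP_i(j+d+1)\bar\xi(j+d+1).\tag{11}$$

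Here and below, terms beyond the horizon are omitted. Consequently,

$$g_i(k)=R_iu_i(k)+\Gamma_{i,0}^T\pi_i(k)+\Gamma_{i,1}^T\pi_i(k+1).\tag{12}$$

For $t>k$, (10) gives $S(t)\bar\xi(t)=\sum_{l\ge0}(\Phi^T)^{l+1}Q\bar x(t+l+1)$. Hence

$$\begin{aligned}\pi_i(k)&=Q\bar x(k+1)+S(k+1)\bar\xi(k+1)+(\Phi^T)^d\Delta_i(k+d+1)\bar\xi(k+d+1),\\ \pi_i(k+1)&=\Phi^{-T}S(k+1)\bar\xi(k+1)+(\Phi^T)^d\Delta_i(k+d+2)\bar\xi(k+d+2).\end{aligned}$$

Let $G(t)$ have the block rows

$$G_i(t)=\sum_{m=0}^1\Gamma_{i,m}^T(\Phi^T)^d\,\Delta_i(t+d+m)\,F(t+d+m,t).\tag{13}$$

Then (12) becomes

$$g_i(k)=R_iu_i(k)+\Gamma_{i,0}^TQ[\Phi\xi(k)+\Gamma_0u(k)]+[B_i^TS(k+1)+G_i(k+1)][\Phi\xi(k)+Bu(k)].\tag{14}$$

Setting these expressions to zero leads to

$$\begin{aligned}Z(k)K(k)&=[\Gamma_0^TQ+B^TS(k+1)+G(k+1)]\Phi,\\ Z(k)&=R+\Gamma_0^TQ\Gamma_0+[B^TS(k+1)+G(k+1)]B.\end{aligned}\tag{15}$$

**Theorem 1.** *A predictor law is an equilibrium if and only if (15) holds for $d\le k<N$. If, in addition, every $Z(k)$ is nonsingular, it is the only linear equilibrium.*

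*Proof.* Under a predictor law, $\xi(k)$ has covariance at least $\Phi^dW(\Phi^T)^d\succ0$ for $k\ge d$. The first claim follows from (9) and (14).

Now take any linear equilibrium, and suppose that it agrees with the given law after time $k$. By (14) and the nonsingularity of $Z(k)$, it satisfies $u(k)=-K(k)\xi(k)$ almost surely. Both sides are linear in the noise and $W\succ0$, so this holds identically. Backward induction completes the proof. ∎

The resulting algorithm is as follows.

> **Off-line.** Set $P_i(N)=S(N)=0$. For $k=N-1,\dots,d$, compute $G(k+1)$ from (13), $K(k)$ from (15), and $P_i(k),S(k)$ from (10).
>
> **On-line, at controller $i$.** On receiving $x(k-d)$, recover $w(k-d-1)$ from (1), using locally computed values of $u$. Update $\xi(k)$ by (5). Compute the whole vector $u(k)=-K(k)\xi(k)$ and send $u_i(k)$ to the actuator.

### B. Special Cases

*1) No reaction to deviations.* If $G=0$, then (10) and (15) reduce to (8), with $S=P^*$. This is the open-loop equilibrium. It minimizes $J$ because $J-J_i$ does not involve $u_i$. The term $G$ is the price of moving the other controllers' predictions, an instance of the effect studied in [10].

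*2) Exchange of control signals.* If all previously issued signals are observed, then $\xi(k)$ is known even after a deviation. The feedback equilibrium [2] satisfies

$$R_iK_i(k)=\Gamma_{i,0}^TQC(k)+B_i^TP_i(k+1)F(k).$$

This is (15) with $G_i$ replaced by $B_i^T\Delta_i$. For $d=0$ it is the law of [1], written in the coordinate $\xi$. These gains do not depend on $d$, so no delay brings them closer to (8).

## IV. Optimality under Long Delays

Without exchange, the delay enters (13) through $d$ open-loop factors and about $d$ closed-loop factors. We show that their competition produces a threshold. In this section, $c$ denotes constants that do not depend on $d$, $N$ or time.

### A. Below the Threshold

Fix $\gamma\in(\rho(F^*),1)$. There is $\epsilon>0$ with the following property: if $\|K(t)-K^*(t)\|\le\epsilon$ for all $t\ge k$, then

$$\|F(t,s)\|\le c\gamma^{t-s},\qquad \|P_i(s)\|\le c\qquad(k\le s\le t\le N).\tag{16}$$

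To see this, use a norm in which $\|F^*\|<\gamma$. For small $\epsilon$, all factors $F(t)$ are bounded, and all but a bounded number of them have norm at most $\gamma$. The bound on $P_i$ then follows from (10).

Next, put $D(t)=K(t)-K^*(t)$ and $Y(t)=S(t)-P^*(t)$. Subtracting (8) from (15) and (10) gives

$$\begin{aligned}Z^*(t)D(t)&=[B^TY(t+1)+G(t+1)]F(t),\\ Y(t)&=\Phi^TY(t+1)F(t)-K^{*T}(t)Z^*(t)D(t).\end{aligned}$$

Substituting the first identity into the second, we obtain

$$Y(t)=F^{*T}(t)Y(t+1)F(t)-K^{*T}(t)G(t+1)F(t),\qquad Y(N)=0.\tag{17}$$

**Theorem 2.** *Suppose that $\rho(\Phi)\rho(F^*)<\eta<1$. There are $c$ and $d_0$ such that, for all $d\ge d_0$ and all $N>d$, the game has exactly one linear equilibrium. It is a predictor law, and*

$$\max_k\|K(k)-K^*(k)\|\le c\eta^d,\qquad 0\le J-J^*\le c\eta^{2d}(J^*-J^0).\tag{18}$$

*Proof.* Choose $\gamma$ above so that $\rho(\Phi)\gamma<\eta$. Then $\|\Phi^d\|\gamma^d\le c\eta^d$.

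Assume that (15) has been solved for all $t>k$, with $\|D(t)\|\le\epsilon$ and $\|Y(t)\|\le1$. By (16), the matrices $\Delta_i=P_i-P^*-Y$ are bounded at these times. So (13) gives $\|G(t)\|\le c\eta^d$ for $t>k$. Iterating (17), and using (16) for both $K$ and $K^*$, yields $\|Y(k+1)\|\le c\eta^d$.

The matrix $Z(k)$ and the right-hand side of (15) therefore differ from their counterparts in (8) by at most $c\eta^d$. Since $Z^*(k)\succeq R$, the matrix $Z(k)$ is nonsingular for large $d$, and $\|D(k)\|\le c\eta^d$. By (17), also $\|Y(k)\|\le c\eta^d$.

These constants were obtained only from the bounds $\epsilon$ and $1$ in the induction hypothesis. Hence a single $d_0$ closes the induction for all $k$ and $N$. Theorem 1 gives existence and uniqueness.

Finally, completion of squares gives

$$J-J^*=\sum_k\mathbb E\,\xi^T(k)D^T(k)Z^*(k)D(k)\xi(k)\le c\eta^{2d}\sum_k\mathbb E|\xi(k)|^2\le c\eta^{2d}(J-J^0).$$

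The last step uses the positive definiteness of the stage cost. Rearranging proves (18) for large $d$. ∎

The hypothesis holds for every plant with $\rho(\Phi)\le1$. It also holds for unstable plants whose optimal closed loop is fast enough. Note that (18) bounds the loss due to non-cooperation at a given delay. The optimum $J^*$ itself is nondecreasing in $d$.

### B. Above the Threshold

For the converse we use the following assumption.

**(D)** $\Phi$ has an algebraically simple eigenvalue $\alpha>1$, and all its other eigenvalues have smaller modulus.

Let $\Phi r=\alpha r$, $q^T\Phi=\alpha q^T$ and $q^Tr=1$. Under the optimal law, $\Delta_i(k)$ converges as $N-k\to\infty$ to

$$\Delta_i^*=-\sum_{t\ge0}(F^{*T})^t\Big(\sum_{j\ne i}K_j^{*T}R_jK_j^*\Big)(F^*)^t.\tag{19}$$

**Theorem 3.** *Assume (D) and $\rho(\Phi)\rho(F^*)>1$. Assume also that, for every eigenpair $(\lambda,v)$ of $F^*$ with $|\lambda|=\rho(F^*)$, some controller $i$ satisfies*

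$$q^T(\Gamma_{i,0}+\lambda\Gamma_{i,1})\ne0\quad\text{and}\quad r^T\Delta_i^*v\ne0.\tag{20}$$

*Then there are $\epsilon_0>0$ and $d_0$ such that, for $d\ge d_0$ and $N\ge3d$, every predictor equilibrium has $\max_k\|K(k)-K^*(k)\|\ge\epsilon_0$.*

The proof is in Appendix A. Section V-A gives a simple form of (20) for identical controllers.

## V. Extension to the Infinite Horizon

We now determine what takes the place of the central optimum. In this section the controllers are identical and have one input each: $\theta_i=0$, $\Gamma_{i,0}=b\in\mathbb R^n$ and $R_i=1$. The pair $(\Phi,b)$ is controllable, and controller $i$ minimizes $\limsup_NJ_i/N$.

A real row vector $\kappa$ is called a *stationary equilibrium* if $F=\Phi-pb\kappa$ is Schur stable and the predictor law $u_1=\dots=u_p=-\kappa\xi$ is an equilibrium against all deviations.

Two regulators will appear. The gain $\kappa^*$, with closed loop $F^*$, is optimal for the central cost $J$. The *cooperative* gain $\kappa^\circ$, with closed loop $F^\circ$, is optimal for $\sum_iJ_i$, which counts the state cost $p$ times.

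### A. An Equation for the Closed-Loop Poles

Fix $d$ and a stabilizing $\kappa$. Let $P=\sum_{t\ge0}(F^T)^t(F^TQF+\kappa^T\kappa)F^t$ and

$$g=b^T\Big[\sum_{l=0}^d(\Phi^T)^lQF^{l+1}+(\Phi^T)^dPF^{d+1}\Big]-\kappa.\tag{21}$$

**Lemma 1.** *The gain $\kappa$ is a stationary equilibrium if and only if $g=0$.*

*Proof.* By (11) and (12), $g_i(k)=[g+O(\gamma^{N-k})]\xi(k)$ for some $\gamma<1$. Here $\xi$ is the predictor without deviation, whose covariance is bounded above and below.

If $g\ne0$, take $e(k)=-\epsilon g\xi(k)$. In (9), the linear term is negative of order $\epsilon N$. The quadratic term is $O(\epsilon^2N)$, because $F$ is stable. So a small $\epsilon$ is profitable.

Now let $g=0$, and consider any deviation with finite average cost. Every other controller applies $u_i-e$, so

$$(p-1)b\,e(k)=pb\,u_i(k)+\Phi x(k)+w(k)-x(k+1).$$

Thus $\sum_{k<N}\mathbb E\,e^2(k)=O(N)$. By the Cauchy–Schwarz inequality, the linear term in (9) is $O(\sqrt N)$. The average cost therefore cannot decrease. ∎

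To turn $g=0$ into a condition on poles, define

$$\begin{aligned}a&=\det(\lambda I-\Phi),&\tilde a&=\det(I-\lambda\Phi),&\nu&=\operatorname{adj}(\lambda I-\Phi)b,\\ f&=\det(\lambda I-F),&\tilde f&=\det(I-\lambda F),&M&=\lambda[\operatorname{adj}(I-\lambda\Phi)b]^TQ\nu,\end{aligned}$$

and

$$\chi^*=a\tilde a+pM,\qquad\chi^\circ=a\tilde a+p^2M.\tag{22}$$

In terms of the total input, the central and cooperative problems are LQ problems with state weight $Q$ and input weights $1/p$ and $1/p^2$. The return difference identity [19] states that $\chi^*$ and $\chi^\circ$ are positive multiples of $f\tilde f$ for $F=F^*$ and $F=F^\circ$, respectively. Their zeros in the closed unit disk are thus the $n$ eigenvalues of $F^*$ and of $F^\circ$.

The rank-one relation between $F$ and $\Phi$ gives

$$f=a+p\kappa\nu,\qquad(\lambda I-F)\nu=fb,\qquad\kappa(I-\lambda F)^{-1}=\frac{\tilde a}{\tilde f}\,\kappa(I-\lambda\Phi)^{-1}.\tag{23}$$

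By controllability, the entries of $\nu$ form a basis of the polynomials of degree less than $n$. So $\kappa$ and $f$ determine each other, and $g=0$ exactly when $f$ divides $g\nu$.

We compute modulo $f$ among the functions holomorphic in the open unit disk $\mathbb D$. By (23), $F^t\nu\equiv\lambda^t\nu$ and $p\kappa\nu\equiv-a$. Substituting these into (21) term by term gives

$$pg\nu\equiv a(1+V)+pX^TQ\nu,$$

where

$$V=-\lambda^{d+1}\kappa(I-\lambda F)^{-1}\Phi^db,\qquad X=\sum_{l=0}^{d-1}\lambda^{l+1}\Phi^lb+\lambda^{d+1}(I-\lambda F)^{-1}\Phi^db.$$

The series involved converge locally uniformly, which preserves divisibility by $f$. Direct multiplication shows that $(I-\lambda\Phi)X=\lambda b(1+pV)$. Therefore

$$a(1+V)+pX^TQ\nu=(\chi^*+V\chi^\circ)/\tilde a.$$

Multiplying the left side by $\tilde f$, which has no zero in $\mathbb D$, gives a polynomial $H$ in $\lambda$ and the entries of $\kappa$. By (23),

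$$H(\lambda)=\frac{\tilde f}{\tilde a}\,\chi^*-\lambda^{d+1}\big[\kappa(I-\lambda\Phi)^{-1}\Phi^db\big]\chi^\circ.\tag{24}$$

We have proved the following.

**Lemma 2.** *A stabilizing gain $\kappa$ is a stationary equilibrium if and only if $f$ divides $H$.*

The same identities simplify (20). Under the other hypotheses of Theorem 3, take $\kappa=\kappa^*$ and $v=\nu(\lambda)$, which spans the eigenspace. Then (19) and (23) give

$$r^T\Delta_i^*v=\frac{(p-1)\,\kappa^*r}{p\,\tilde f(\lambda)(1-\alpha\lambda)}\,a(\lambda)\tilde a(\lambda).$$

Here $\kappa^*r\ne0$ by stability, and $q^Tb\ne0$ by controllability. Also $p\chi^*-\chi^\circ=(p-1)a\tilde a$. So for identical controllers, (20) says exactly that $\lambda$ is not an eigenvalue of $F^\circ$.

### B. The Stationary Equilibria

Under (D), the first term of (24) dominates for $|\lambda|<1/\alpha$, and the second dominates for $|\lambda|>1/\alpha$. Accordingly, let

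$$\Lambda=\{\lambda\in\operatorname{spec}F^*:|\lambda|<1/\alpha\}\ \cup\ \{\lambda\in\operatorname{spec}F^\circ:|\lambda|>1/\alpha\},$$

and let $s_0$ be the number of real points of $\Lambda$.

**Theorem 4.** *In the setting of this section, assume (D). Assume that no eigenvalue of $F^*$ or $F^\circ$ has modulus $1/\alpha$, and that the eigenvalues collected in $\Lambda$ are simple. There are $c>0$ and $\sigma<1$ such that the following hold for all large $d$.*

1. *Let $s\in\{s_0,s_0+1\}$ have the parity of $d+n$. The number of stationary equilibria is the coefficient of $z^n$ in*
$$(1+z)^s(1+z^2)^{(d+n-s)/2}.\tag{25}$$

2. *Each pole of a stationary equilibrium lies within $c\sigma^d$ of a point of $\Lambda$, or within $c/d$ of the circle $|\lambda|=1/\alpha$. At most one of its poles is near each point of $\Lambda$.*

3. *Take any $n$ distinct points, closed under conjugation, each of which belongs to $\Lambda$ or is a nonreal point of that circle. There are stationary equilibria whose poles converge to these points as $d\to\infty$.*

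The proof is in Appendix B.

The count has order $d^{\lfloor n/2\rfloor}$. For even $n$ it is asymptotic to $(d/2)^{n/2}/(n/2)!$. For odd $n$ it suffices to check that $s_0\ge1$. In that case both polynomials in (22) equal $-\det\Phi<0$ at $0$. Both are positive at $1$, and at $1/\alpha$ both have the sign of $M(1/\alpha)\ne0$. So $\chi^*$ vanishes in $(0,1/\alpha)$ or $\chi^\circ$ vanishes in $(1/\alpha,1)$.

Since the poles determine the gain, parts 2 and 3 have the following consequence.

**Corollary 1.** *Assume, in addition, that $F^*$ and $F^\circ$ have no common eigenvalue. As $d\to\infty$, the central gain $\kappa^*$ is a limit of stationary equilibria if and only if all eigenvalues of $F^*$ lie inside the circle $|\lambda|=1/\alpha$. The cooperative gain $\kappa^\circ$ is such a limit if and only if all eigenvalues of $F^\circ$ lie outside it.*

With exchange, neither gain is a feedback equilibrium at any delay. By Section III-B, the condition there is $\kappa=b^T(Q+P)F$. The cooperative gain satisfies $\kappa=pb^T(Q+P)F$, so it would have to be zero. The central gain satisfies $\kappa=b^T(Q+P-\Delta_i^*)F$, and $F^*$ is invertible because $\chi^*(0)\ne0$. It would follow that $b^T\Delta_i^*b=0$, and hence $\kappa^*=0$ by (19) and controllability. A zero gain does not stabilize $\Phi$.

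## VI. Numerical Examples

Both examples have $p=2$. The decimals are rounded roots of the displayed equations.

### A. An Integrator

Let $\Phi=b=1$ and $Q=1/4$, so that $F^*=1/2$. The condition of Lemma 2 becomes

$$\frac F2-(1-F)^2=\frac{F^{d+1}}{2(1+F)}\big[F-(1-F)^2\big].$$

For $d=0,1,2,3$ it has the roots $0.539$, $0.517$, $0.508$ and $0.504$, respectively. With exchange, the pole stays at $0.539$ for every $d$. Without it, each period of delay roughly halves the distance to the optimum. This agrees with the rate $\rho(\Phi)\rho(F^*)=1/2$ in Theorem 2.

### B. An Unstable Plant

Let

$$\Phi=\begin{bmatrix}0&1\\-2&3\end{bmatrix},\qquad b=\begin{bmatrix}0\\1\end{bmatrix},\qquad Q=\frac{I}{100}.$$

The eigenvalues of $\Phi$ are $1$ and $\alpha=2$, and the pair is of the form (2). With $y=\lambda+1/\lambda$,

$$\lambda^{-2}\chi^*=(5-2y)(2-y)+\tfrac1{25},\qquad\lambda^{-2}\chi^\circ=(5-2y)(2-y)+\tfrac2{25}.$$

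The central poles are $0.515$ and $0.811$. The cooperative poles are $0.537$ and $0.730$. All four exceed $1/2$, so Theorems 3 and 4 apply, with $\Lambda=\operatorname{spec}F^\circ$.

For large $d$ there are exactly $(d+2)/2$ stationary equilibria if $d$ is even, and $(d+5)/2$ if $d$ is odd. None of them approaches $\kappa^*$, and one converges exponentially to $\kappa^\circ$. The hypotheses are open conditions, so the same conclusions hold for all nearby $(\Phi,b,Q)$.

## VII. Conclusions

The signals exchanged in [1] are predictable in equilibrium, yet deleting the exchange changes the equilibrium. With a common state weight and $\rho(\Phi)\rho(F^*)<1$, it removes the loss due to non-cooperation at an exponential rate in the delay. The threshold is sharp under (D) and (20). For identical single-input controllers satisfying the hypotheses of Theorem 4, the circle of radius $1/\rho(\Phi)$ separates central poles from cooperative poles.

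These results concern exact equilibria, and they assume identical measurements and exact computation at all controllers. We have not studied robustness to mismatch between the local predictors. Theorem 4 does not cover asymmetric equilibria or laws with additional memory. It also leaves open which stationary equilibrium, if any, is selected by (15) above the threshold.

## Appendix A: Proof of Theorem 3

Suppose that the claim fails. Then there are predictor equilibria with $d\to\infty$, $N\ge3d$ and $\max_k\|K(k)-K^*(k)\|\to0$. Uniformly for $d\le t\le5d/2$, we have $K(t)\to K^*$. By (16) and dominated convergence, also $P_i(t)\to P^*+\Delta_i^*$ at these times.

Split $\mathbb R^n=E_+\oplus E_-$ into invariant subspaces of $F^*$, where $E_+$ belongs to the eigenvalues of modulus $\rho(F^*)$. Let $F_+$ be the restriction to $E_+$. Choose $\beta<\rho(F^*)$ larger than $1/\alpha$ and than the moduli of the remaining eigenvalues. In suitable norms,

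$$|F^*y|\ge\beta_+|y|\ \text{ on }E_+,\qquad|F^*y|\le\beta_-|y|\ \text{ on }E_-,\qquad\beta_-<\beta<\beta_+.$$

Let $\zeta(t+1)=F(t)\zeta(t)$, with $0\ne\zeta(d)\in E_+$. Fix $\delta\in(0,1)$. For large $d$ and the times above, $F(t)$ preserves the cone $|y_-|\le\delta|y_+|$, and $|(F(t)y)_+|\ge\beta|y_+|$ on this cone. Normalize so that $|\zeta_+(2d+1)|=1$. Then

$$|\zeta(2d+1-l)|\le c\beta^{-l},\qquad0\le l\le d+1.\tag{A-1}$$

Since $\delta$ is arbitrary, along a subsequence there is a nonzero $\zeta\in E_+$ with $\zeta(2d+1+m)\to F_+^m\zeta$ for every fixed integer $m$.

Fix $m\ge0$. The equation $g_i(d+m)=0$ is a linear identity in $\xi(d+m)$, so we may evaluate it at $\zeta(d+m)$. This gives

$$R_iK_i(d+m)\zeta(d+m)=\Gamma_{i,0}^T\pi_i(d+m)+\Gamma_{i,1}^T\pi_i(d+m+1),\tag{A-2}$$

where (11) is taken with $\bar\xi(t)=\zeta(t)$ and $\bar x(t+1)=C(t)\zeta(t)$.

Reverse the order of summation in (11), and use $\alpha^{-t}(\Phi^T)^t\to qr^T$. By (A-1), the terms divided by $\alpha^d$ are dominated by $c(\alpha\beta)^{-l}$. Hence

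$$\alpha^{-d}\pi_i(d+m)\to qr^T\Big[QC^*\sum_{l\ge0}\alpha^{-l}F_+^{-l-1}+P^*+\Delta_i^*\Big]F_+^m\zeta.$$

The series equals $(F_+-\alpha^{-1}I)^{-1}$. The last line of (8) gives $r^TQC^*=-r^TP^*(F^*-\alpha^{-1}I)$. So the limit is $qr^T\Delta_i^*F_+^m\zeta$.

By (A-1), the left side of (A-2) is $o(\alpha^d)$. For every $i$, therefore,

$$\Gamma_{i,0}^Tq\,r^T\Delta_i^*y+\Gamma_{i,1}^Tq\,r^T\Delta_i^*F^*y=0$$

on the complex span of the vectors $y=F_+^m\zeta$, $m\ge0$. This span is nonzero and invariant, so it contains an eigenvector of $F_+$. That eigenvector violates (20). ∎

## Appendix B: Proof of Theorem 4

We treat the poles as complex parameters. For $\mu\in\mathbb D^n$, put $f=\prod_j(\lambda-\mu_j)$. Define the complex row $\kappa$ by (23), and let $H_\mu$ be the polynomial (24). It depends polynomially and symmetrically on $\mu$, with real coefficients. All estimates below are uniform in $\mu$.

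*1) The zeros of $H_\mu$.* Let $\Phi_1=\Phi-\alpha rq^T$ and $\tilde a_1=\det(I-\lambda\Phi_1)$. Then $\rho(\Phi_1)<\alpha$ and $\tilde a=(1-\alpha\lambda)\tilde a_1$. Taking residues at $\alpha$ in $p\kappa(\lambda I-\Phi)^{-1}b=f/a-1$ gives $p\,\kappa r\,q^Tb=f(\alpha)/a'(\alpha)$. For $d\ge1$, (24) thus becomes

$$(1-\alpha\lambda)H_\mu=U-(\alpha\lambda)^{d+1}T,\tag{B-1}$$

where

$$U=\frac{\tilde f\chi^*}{\tilde a_1},\qquad T=\chi^\circ\Big[\frac{f(\alpha)}{p\alpha a'(\alpha)}+\frac{1-\alpha\lambda}{\alpha^{d+1}}\,\kappa(I-\lambda\Phi_1)^{-1}\Phi_1^db\Big].$$

We have $|f(\alpha)|\ge(\alpha-1)^n$, and $|\tilde f(\lambda)|\ge(1-|\lambda|)^n$ in $\mathbb D$. The second term in the bracket is exponentially small on compact sets that avoid the zeros of $\tilde a_1$.

Choose a closed annulus $\mathcal A=\{\,||\lambda|-1/\alpha|\le\delta\,\}\subset\mathbb D\setminus\{0\}$ that contains no zero of $\chi^*\chi^\circ\tilde a_1$. For some $\sigma<1$,

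$$\begin{aligned}(1-\alpha\lambda)H_\mu&=\frac{\tilde f}{\tilde a_1}\big[\chi^*+O(\sigma^d)\big],&&|\lambda|\le\alpha^{-1}-\delta,\\ \frac{(1-\alpha\lambda)H_\mu}{(\alpha\lambda)^{d+1}}&=-\frac{f(\alpha)}{p\alpha a'(\alpha)}\big[\chi^\circ+O(\sigma^d)\big],&&\alpha^{-1}+\delta\le|\lambda|\le1.\end{aligned}\tag{B-2}$$

The second estimate follows from (B-1) on the circle of radius $\alpha^{-1}+\delta$, and on a circle of radius at least $1$ that avoids the zeros of $\tilde a_1$. The maximum principle extends it to the region between them.

By Rouché's theorem, for large $d$ the zeros of $H_\mu$ in $\overline{\mathbb D}\setminus\mathcal A$ consist of one simple zero within $O(\sigma^d)$ of each point of $\Lambda$. By (B-2), $(1-\alpha\lambda)H_\mu$ has winding number $d+1+n$ on the unit circle. Hence $H_\mu$ has exactly $d+n$ zeros in $\mathbb D$.

On $\mathcal A$, the functions $U$ and $T$ are bounded above and away from zero, and their first derivatives in $(\lambda,\mu)$ are bounded. The zeros of (B-1) there are the solutions of $\psi=1$, where $\psi=(\alpha\lambda)^{d+1}T/U$. Moreover,

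$$\lambda\,\partial_\lambda\psi/\psi=d+1+O(1),\qquad\nabla_\mu\psi/\psi=O(1).\tag{B-3}$$

These zeros are therefore simple, and they satisfy $|\alpha\lambda|=1+O(1/d)$.

*2) One solution for each set of $n$ zeros.* The $d+n$ zeros are simple for every $\mu$, and $\mathbb D^n$ is simply connected. So they are given by holomorphic functions $\lambda_1(\mu),\dots,\lambda_{d+n}(\mu)$, each determined by its value at $\mu=0$. Their values lie in a fixed compact subset of $\mathbb D$.

Permutations of the coordinates and conjugation both fix $\mu=0$. Consequently, each $\lambda_j$ is symmetric in $\mu$, and $\overline{\lambda_j(\mu)}=\lambda_{\bar\jmath}(\bar\mu)$. Here $j\mapsto\bar\jmath$ denotes conjugation of the zeros of $H_0$.

The Earle–Hamilton theorem [20] states that a holomorphic map from a bounded domain in $\mathbb C^n$ into a compact subset of that domain has exactly one fixed point. For a set $I=\{j_1<\dots<j_n\}$, apply it to

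$$\mu\mapsto(\lambda_{j_1}(\mu),\dots,\lambda_{j_n}(\mu)).$$

The fixed point has distinct coordinates, all of which are zeros of $H_\mu$. Its polynomial $f_I$ therefore divides $H_\mu$.

Conversely, suppose that $f$ divides $H_\mu$. Then its zeros are $\lambda_j(\mu)$, $j\in I$, for a unique set $I$ of size $n$. After reordering, $\mu$ is the fixed point for $I$. Thus $I\mapsto f_I$ is a bijection onto the stable complex solutions of $f\mid H$.

Conjugating the coefficients sends $f_I$ to $f_{\bar I}$. By Lemma 2, the stationary equilibria correspond exactly to the sets with $I=\bar I$. Part 2 now follows from step 1.

*3) The count.* If $H_0$ has $s$ real zeros in $\mathbb D$, the number of sets with $I=\bar I$ is the coefficient of $z^n$ in (25). A zero of $H_0$ near $\Lambda$ is real exactly when the corresponding point of $\Lambda$ is real. This accounts for $s_0$ real zeros.

By (B-3), $|\psi|$ is strictly monotone on each of the two real segments of $\mathcal A$. Each segment thus contains at most one zero of (B-1). On the positive segment this is the simple zero $1/\alpha$, which comes from the factor $1-\alpha\lambda$ and not from $H_0$. Hence $s\in\{s_0,s_0+1\}$. Nonreal zeros occur in pairs, so $s$ has the parity of $d+n$. This proves part 1.

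*4) The limits.* The accumulation of zeros on the circle is of the kind found by Jentzsch [21] for partial sums of power series, and here it can be checked directly. Let $|\omega|=1/\alpha$ and $\mu=0$. For bounded $z$,

$$\psi(\omega e^{z/(d+1)})=\psi(\omega)e^z\,[1+O(1/d)],$$

and $|\psi(\omega)|$ is bounded above and away from zero. Apply Rouché's theorem around $z=-\log\psi(\omega)$, with the principal logarithm. It gives a solution of $\psi=1$ within $O(1/d)$ of $\omega$. If $\omega$ is nonreal, this solution is a zero of $H_0$ for large $d$.

Given the $n$ points in part 3, we can therefore choose $I=\bar I$ so that the values $\lambda_j(0)$, $j\in I$, converge to them. By continuity, a zero near a point of $\Lambda$ stays within $O(\sigma^d)$ of it for all $\mu$. A zero in $\mathcal A$ stays in $\mathcal A$, and (B-3) gives $\nabla_\mu\lambda_j=O(1/d)$. The zeros of $f_I$ thus converge to the same points. This proves part 3. ∎
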